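# Power-Rate-Distortion Limits of Tiled Encoders under a Data-Movement Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quality-lifetime control in wireless video sensor networks rests on a power-rate-distortion (P-R-D) model of the encoder, and the models in use describe particular codecs. We derive a P-R-D function that holds for all encoders, when power means data movement and local computation is free. A frame consists of many i.i.d. tiles of $m$ pixels. Each tile exchanges at most $c$ bits with a controller and must learn its own reconstruction. For any tile distribution and finite reproduction alphabet, we show that, up to explicit overheads, the optimum is Shannon's variational formula with its partition function cut to the $2^c$ largest terms. For i.i.d. equiprobable pixels, a difference distortion and $c\gg\log^2 m$, the optimal rate per tile is $mR(D)-\log\big(1-2Q(c/(2\sqrt{mV}))\big)+o(1)$, where $V$ is the dispersion of the backward test channel. For these sources, dropping the reconstruction requirement saves at most a factor of two in power. We also treat fair binary pixels on a planar mesh with a fixed schedule. There the bit-meters per pixel needed to come within $\epsilon$ of $R(D)$ are unbounded, but grow more slowly than every power of $1/\epsilon$. The two planar bounds do not match.**

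## I. Introduction

A video sensor spends its battery on compression and on transmission, and more of the first reduces the need for the second. Gürses, Lin and Boutaba [1] optimize this exchange across a network. They use the encoder model $D=\eta e^{-\kappa p}2^{-2y}$, where $p$ is the encoding power and $y$ the rate. Like the P-R-D model of He et al. [2], it describes one family of codecs over a limited range. It cannot hold for all $p$, because it would cross Shannon's bound. The best possible quality-lifetime trade-off depends instead on the least rate that any encoder can reach with given power and distortion.

To pose this question one must define power. Grover [3] charges for moving bits across a chip, and proves lower bounds for channel coding. We adopt this view for lossy compression, where the two extremes are known. With unlimited data movement the rate is $R(D)$. With none, each block of $m$ pixels is coded alone and loses about $\frac12\log m$ bits, as shown by Zhang, Yang and Wei [4]. Later refinements [5]–[7] concern a single encoder that sees its whole block. We know of no result between the extremes.

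In this work we determine the intermediate curve. Consider i.i.d. tiles that each exchange at most $c$ bits with a controller and learn their own reconstructions. Theorem 5 reduces the optimization over all interactive encoders to a single-tile formula, for any source with a finite reproduction alphabet. Theorem 9 evaluates it for equiprobable pixels with a difference distortion. If $c/\log^2m\to\infty$, the loss per tile is

$$F\Big(\frac{c}{\sqrt{mV}}\Big)+o(1),\qquad F(x)=-\log\big(1-2Q(x/2)\big), \tag{1}$$

where $Q$ is the Gaussian tail function. Thus the loss of $\frac12\log m$ bits disappears exactly when $c/\sqrt m\to\infty$, which a vanishing number of moved bits per pixel allows.

Theorem 11 treats fair binary pixels on a planar mesh. Gathering blocks to code them costs at least order $\epsilon^{-1/2}$ bit-meters per pixel for a rate gap $\epsilon$. We show that $\epsilon^{-o(1)}$ is enough and that a constant is not.

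Several tools are borrowed. The requirement that a tile know its reconstruction is Steinberg's common reconstruction constraint [8]. The controller uses the sampler of Harsha et al. [9], round by round over many instances as in Braverman and Rao [10]. The mesh encoder is a lossy polar code [11] with large adapted kernels [12] and pruning [13]. The new ingredients are a hashing procedure that spends $1+o(1)$ link bits per bit of choice left to a tile, and a converse showing that $c$ link bits confine the information density to a window of width about $c$.

Sec. II gives the model, and Sec. III the algorithm and the general characterization. Sec. IV derives (1), and Sec. V treats meshes. Sec. VI returns to lifetime, and Sec. VII concludes.

## II. System Architecture

Logarithms are to base two, $h$ is the binary entropy and $\mathrm{KL}$ is relative entropy.

### A. Encoder Model

A frame consists of i.i.d. tiles $X_1,\dots,X_n$ of $m$ pixels, each held by its own node. A tile is reproduced in a finite set $\mathcal U$, with distortion $d(X,u)\ge0$ of finite mean for each $u$. All nodes and the sink share randomness $\omega$, independent of the frame. Computation inside a node is free.

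The nodes exchange bits over links, and then each emits a string to the sink. Let $M$ be the tuple of emitted strings. Given $\omega$, their concatenation in a fixed order must be a prefix code for $M$. The sink computes reconstructions $U_1,\dots,U_n$ from $(M,\omega)$. The *rate* is the expected number of emitted bits per tile. For fixed $\omega$, independence of the tiles gives

$$\mathbb E[\text{emitted bits}]\ \ge\ H(M)\ \ge\ \sum_i I(X_i;M)\ \ge\ \sum_i I(X_i;U_i). \tag{2}$$

The encoder is *closed-loop* if node $i$ can itself compute $U_i$. A predictive video encoder needs this property, since $U_i$ is its reference for the next frame.

### B. Power Model

In the *star*, each tile has one link to a controller that holds no data. On each link, $\omega$ and the transcript of that link determine which end sends next and when the link is finished. Silence and timing therefore carry no information. Each link carries at most $c$ bits in total, for an integer $c$, so its transcript takes at most $2^c$ values.

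In the *mesh*, $m=1$ and the nodes form a cubic grid of dimension $\nu$ with unit links. Bits are sent on a fixed schedule. The power $p$ is the number of link transmissions per pixel, that is, the bit-meters per pixel.

### C. Symmetric Sources

A source is *symmetric* if its pixels are i.i.d. uniform on $\mathbb Z_g$, $\mathcal U=\mathbb Z_g^m$, and $d(x,u)=\sum_j d_0(x_j-u_j)$ for a nonconstant $d_0$. Fair bits with Hamming distortion are an example, as are $g$ grey levels with cyclic squared error.

Fix $D$ strictly between the minimum and the mean of $d_0$. Let $W(z)\propto2^{-\lambda d_0(z)}$, with $\lambda>0$ chosen so that $\mathbb E_Wd_0=D$. It is standard that $R(D)=\log g-H(W)$ and $R'(D)=-\lambda$. Put

$$R^*(\lambda)=\min_{D'}\big(R(D')+\lambda D'\big)=R(D)+\lambda D,\qquad V=\operatorname{Var}_W(\log W)>0,$$

$$\imath(x-u)=\log\big(g^mW^m(x-u)\big)=mR^*(\lambda)-\lambda d(x,u). \tag{3}$$

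Under $W^m$, the variable $\imath$ has mean $mR(D)$ and variance $mV$. Note that $V$ is the dispersion of the channel with additive noise $W$. It differs from the source dispersion of [5], which is zero here.

### D. Power-Rate-Distortion Problem

Let $y(c,D)$ be the infimum of the rate, over all $n$ and all closed-loop star encoders with mean distortion at most $mD$ per tile. Define $y^{\circ}(c,D)$ in the same way without the closed-loop requirement. Time sharing through $\omega$ makes $y(c,\cdot)$ convex. In the interior of its domain it is therefore determined by

$$J(c,\lambda)=\inf_D\big(y(c,D)+\lambda mD\big),\qquad\lambda\ge0 .$$

We compare $J$ with the single-tile quantity

$$\Gamma(c,\lambda)=\inf_q\ \mathbb E\Big[-\log\max_{|A|\le2^c}\sum_{u\in A}q(u)2^{-\lambda d(X,u)}\Big], \tag{4}$$

where $q$ ranges over distributions on $\mathcal U$. Without the limit on $|A|$, this is the classical variational formula for the rate-distortion Lagrangian.

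## III. Distributed Encoding Algorithm

Formula (4) suggests that each tile should draw its reconstruction from its $2^c$ best candidates. The controller can describe all these draws jointly at almost no loss, provided it knows their distributions. Sending a distribution would take about $2^c$ bits. We therefore draw each reconstruction one hash digit at a time. Almost every digit turns out to be nearly uniform or already determined, so that a short flag describes its distribution.

Assume $c\ge2^{30}$, and set

$$k=\Big\lfloor\frac{\log c}{15}\Big\rfloor,\quad K=2^k,\quad t=\Big\lceil\frac{c+2\log c}{k-1}\Big\rceil,\quad B=16K^{13}\lceil2\log c\rceil,\quad\Lambda=\log\log(4|\mathcal U|).$$

No constant is optimized. We give four lemmas and then the characterization in Theorem 5.

**Lemma 1** (Harsha et al. [9]) *Let two parties share randomness and a distribution $P_0$ on a finite set, and let the first know a distribution $P_1$. The first can send a prefix-free message from which both obtain a sample with law exactly $P_1$. Its expected length is at most $\mathrm{KL}(P_1\|P_0)+2\log(1+\mathrm{KL}(P_1\|P_0))+O(1)$.*

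**Lemma 2** *For every $q$ there is a distribution $\bar q\ge\max\{2^{-3/K}q,\ 1/(K|\mathcal U|)\}$ and a partition of $\mathcal U$ into at most $2^s$ classes, with $k\le s=O(k+\Lambda)$. The size of each class is a power of $K$, and $\bar q$ is constant on it.*

*Proof:* Let $q_1=(1-1/K)q+1/(K|\mathcal U|)$, so that $q_1\ge2^{-2/K}q$. Group the elements by the value of $\lfloor K\log(1/q_1)\rfloor$. There are $O(K\log(K|\mathcal U|))$ groups, and $q_1$ varies by a factor of at most $2^{1/K}$ in each. Use the base-$K$ expansion of its size to split each group into $O(K\log(K|\mathcal U|))$ classes. Let $\bar q$ be the class average of $q_1$. ■

Give each $u$ an *address*, consisting of the $s$-bit label of its class followed by digits in $\{1,\dots,K\}$. In a class of size $K^j$, the digits come from a uniformly random bijection onto $\{1,\dots,K\}^j$, which is part of $\omega$. Under $\bar q$, each digit is uniform given the earlier symbols.

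A tile holding $x$ takes a set $A(x)$ attaining the maximum in (4) for $\bar q$. It forms the distribution

$$w^0(u)=\bar q(u)2^{-\lambda d(x,u)}\mathbf 1[u\in A(x)]\,/\,Z(x).$$

Its *cell* is the set of all $u$ whose address begins with the symbols drawn so far. Let $w$ be $w^0$ conditioned on the cell, and let $Z_a$ be the $w$-probability that the next symbol is $a$.

To *round with step* $\delta$, the tile sends the integers $\lfloor Z_a/\delta\rfloor$, and these are normalized to a distribution $(r_a)$. If there are $b$ possible symbols, then

$$Z_a-\delta\ \le\ r_a\ \le\ Z_a/(1-b\delta). \tag{5}$$

**TABLE I. Distributed encoding**

| Step | Action |
|---|---|
| A.1. Tile, in each of $s$ class rounds | Round with step $1/(4sK)$. Receive the drawn bit. |
| A.2. Tile, at the start of each of $t$ digit rounds | If $\max w>1-1/K$, or if $B$ detailed reports have been sent, *commit* permanently to a heaviest element. Drop out if the address is complete. |
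| A.3. Tile, in each digit round | Send a two-bit flag. *Committed:* send the next digit, and $r$ is the point mass on it. *Flat*, if $\Delta=\max_a\lvert KZ_a-1\rvert\le K^{-7}$: $r$ is uniform. *Detailed*, otherwise: round with step $K^{-20}$. In the last two cases, receive the drawn digit. |
| A.4. Controller, in every round | Apply Lemma 1 with the sink, using fresh randomness. $P_1$ is the product of the reported distributions $r$. $P_0$ is the product of the next-symbol distributions under $\bar q$. |
| A.5. Tile, at the end | If not yet committed, commit to a heaviest element. Emit the remaining digits of its address. |

We now fix $x$ and average over the addresses and the draws. Call a digit round *active* if its flag is flat or detailed. Given the history, the next digit splits the cell uniformly at random into $K$ equal parts. Two given elements share a part with probability at most $1/K$. Our Lyapunov function is

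$$\phi=\sum_uw(u)^{3/2}\in[0,1].$$

**Lemma 3** *Given any history at the start of an active round, $\mathbb E\Delta^{3/2}\le K^{3/2}\phi$, and the round is detailed with probability at most $K^{12}\phi$. Moreover, the expected sum of $\phi$ over this and all later active rounds is at most $8K$.*

*Proof:* The indicators of membership in part $a$ have mean $1/K$ and nonpositive covariances. Hence $\operatorname{Var}Z_a\le\sum_u w(u)^2/K$ and $\mathbb E\Delta^2\le K^2\sum_u w(u)^2$. It follows that

$$\mathbb E\Delta^{3/2}\le K^{3/2}\Big(\sum_u w(u)^2\Big)^{3/4}\le K^{3/2}\phi .$$

Markov's inequality gives the second claim.

Let $\phi_a$ be the new value of $\phi$ if $a$ is drawn, with $\phi_a=0$ if $Z_a=0$. Let $a(u)$ be the part containing $u$. Since $w(u)\le1-1/K$,

$$\mathbb EZ_{a(u)}\le w(u)+\frac{1-w(u)}K\le1-\frac1{2K}.$$

By Jensen's inequality,

$$\mathbb E\sum_aZ_a\phi_a=\sum_{u:\,w(u)>0}w(u)^{3/2}\,\mathbb EZ_{a(u)}^{-1/2}\ \ge\ \Big(1+\frac1{4K}\Big)\phi .$$

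A flat round has $r_a\ge(1-K^{-7})Z_a$, and a detailed round has $r_a\ge Z_a-K^{-20}$. Therefore

$$\mathbb E\sum_ar_a\phi_a\ \ge\ (1-K^{-7})\Big(1+\frac1{4K}\Big)\phi-K^{-19}K^{12}\phi\ \ge\ \Big(1+\frac1{8K}\Big)\phi .$$

Freeze $\phi$ at commitment and sum the expected increments. Their total is at most $1$, which proves the last claim. ■

**Lemma 4** *Let $r(u)$ be the probability that the tile ends at $u$, given $x$ and the addresses. Then $\mathbb E\,\mathrm{KL}(r\|w^0)=O(1/K)$.*

*Proof:* We use the chain rule. The divergence is the expected sum of $\mathrm{KL}((r_a)\|(Z_a))$ over class rounds and active rounds, plus the expected value of $\log(1/\max w)$ at commitment.

By (5), the class rounds contribute at most $1/K$ in total.

A flat round contributes at most $2\Delta^2\le2K^{-7/2}\Delta^{3/2}$, since $-\ln(1+e)\le-e+e^2$ for $|e|\le\frac12$. By Lemma 3, the flat rounds contribute at most $16/K$ in total.

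A detailed round contributes at most $2K^{-19}$ by (5). The expected number of detailed rounds is at most $8K^{13}$.

A commitment with $\max w>1-1/K$ contributes at most $2/K$. Any other commitment contributes at most $c$, because $w$ has at most $2^c$ atoms. It remains to bound the probability of the two ways in which this can occur.

First, the tile may reach $B$ detailed reports. After any history, the expected number of further detailed rounds is at most $8K^{13}$. So $16K^{13}$ more of them occur with conditional probability at most $\frac12$. Iterating, $B$ is reached with probability at most $c^{-2}$.

Second, two or more atoms may survive $t$ active rounds. Let $S$ be the number of atoms of $w$, and $S_a$ the number in part $a$. Then $\mathbb E\sum_aZ_a(S_a-1)\le(S-1)/K$, and always $r_a\le2Z_a$. So each active round multiplies the expectation of $S-1$ by at most $2/K$. The probability in question is at most $2^c(2/K)^t\le c^{-2}$.

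These two cases contribute at most $2/c\le2/K$. ■

**Theorem 5** *There is an absolute constant $C$ such that, for every source of Sec. II-A, every $\lambda\ge0$ and every $c\ge2^{30}$,*

$$J(c,\lambda)\ge\Gamma(c,\lambda),\qquad J(c',\lambda)\le\Gamma(c,\lambda)+Cc^{-1/15}\quad\text{if}\quad c'\ge c+C\Big(\frac c{\log c}+\Lambda^2\Big).$$

*Proof:* For the lower bound, fix $\omega$. In a closed-loop encoder, $U_i$ is a function of $X_i$ and the transcript of link $i$. So the conditional law $f(\cdot|x)$ of $U_i$ is supported on a set $A(x)$ of size at most $2^c$. Let $q$ be the law of $U_i$. Jensen's inequality gives

$$I(X_i;U_i)+\lambda\mathbb Ed=\mathbb E\log\frac{f(U_i|X_i)}{q(U_i)2^{-\lambda d(X_i,U_i)}}\ \ge\ -\mathbb E\log\sum_{u\in A(X_i)}q(u)2^{-\lambda d(X_i,u)}.$$

The right side is at least $\Gamma(c,\lambda)$. Now use (2).

For the upper bound, take any $q$ and run Table I. The sink learns the first $s+t$ symbols of each address from the controller. The class tells it how many more digits the tile emits. The encoder is closed-loop. On every execution, the number of bits on a link is at most

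$$O(s^2)+t(k+2)+BK(20k+1)=c+O(c/\log c+\Lambda^2).$$

Since Lemma 1 samples exactly, each tile follows the process analyzed above. In each round, $\mathrm{KL}(P_1\|P_0)$ is the sum of the tiles' divergences and is at most $n\log(K|\mathcal U|)$. The overhead in Lemma 1 is therefore $o(n)$ over all $s+t$ rounds. A digit emitted in A.5 costs $k$ bits, which equals its divergence from the uniform law. By the chain rule, the rate is at most $\mathbb E\log(r(U)/\bar q(U))+o(1)$ as $n\to\infty$. Finally,

$$\mathbb E\Big[\log\frac{r(U)}{\bar q(U)}+\lambda d(X,U)\Big]=-\mathbb E\log Z(X)+\mathbb E\,\mathrm{KL}(r\|w^0).$$

By Lemmas 2 and 4, this exceeds the objective of (4) at $q$ by at most $O(1/K)$. Take the infimum over $q$. ■

## IV. P-R-D Function of Symmetric Sources

Say that a channel $f(\mu|x)$ with discrete output has *span at most* $b$ if there are numbers $\sigma(\mu)$ such that, for every $x$,

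$$f(\mu|x)\le\sigma(\mu)\ \text{ for all }\mu,\qquad\sum_{\mu:\,f(\mu|x)>0}\sigma(\mu)\le2^b. \tag{6}$$

**Lemma 6** *Fix $\omega$. Let a set of nodes hold the data $X$, and let the transcript between this set and the remaining nodes take at most $2^c$ values. Then the channel from $X$ to $M$ has span at most $2c$. For a tile of a closed-loop star encoder, the channel from $X_i$ to $U_i$ has span at most $c$.*

*Proof:* For the second claim take $\sigma=1$.

For the first, let $X'$ be the remaining data. Write $M=(\mu_1,\mu_2)$ for the strings emitted inside and outside the set. The transcript equals $\pi$ exactly when $X$ and $X'$ are each consistent with $\pi$. In that case $\mu_1$ is a function of $(X,\pi)$ and $\mu_2$ is a function of $(X',\pi)$.

Let $P_\pi(\mu_2)$ be the probability that $X'$ is consistent with $\pi$ and yields $\mu_2$. Put $\sigma(\mu_1,\mu_2)=\sum_\pi P_\pi(\mu_2)$. Since $X'$ is independent of $X$, $f(\mu_1,\mu_2|x)$ is a sum of some of these terms. Also $\sum_{\mu_2}\sigma(\mu_1,\mu_2)\le2^c$, and each $x$ allows at most $2^c$ values of $\mu_1$. ■

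Let $\kappa(b)$ be the largest $W^m$-probability that $\imath$ lies in a closed interval of length $b$.

**Lemma 7** *Let $X$ be $m$ pixels of a symmetric source, $M$ a discrete variable, and $U$ a function of $M$. The excess*

$$\mathcal E=I(X;M)+\lambda\mathbb Ed(X,U)-mR^*(\lambda)$$

*is nonnegative. If the channel from $X$ to $M$ has span at most $b$, then for every $\tau\ge2$,*

$$\mathcal E\ \ge\ (1-2^{1-\tau})\log\frac1{\kappa(b+3\tau)+2^{-\tau}}-h(2^{1-\tau}). \tag{7}$$

*Proof:* Let $q$ be the law of $M$, and put $\xi=q(M)2^{\imath(X-U)}/f(M|X)$. By (3), $\mathcal E=-\mathbb E\log\xi$.

Let $P^*$ be the law under which $M\sim q$ and, independently, $X-U\sim W^m$. Every event $S$ satisfies $\mathbb E[\xi\mathbf 1_S]\le P^*(S)$. In particular $\mathbb E\xi\le1$, so $\mathcal E\ge0$. We may therefore assume that the logarithm in (7) is positive.

Call an outcome *bad* if $\xi>2^\tau$ or $f(M|X)<2^{-b-\tau}\sigma(M)$. By Markov's inequality and (6), the probability $e$ of a bad outcome is at most $2^{1-\tau}$. If an outcome is good and $\xi\ge2^{-\tau}$, then

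$$-b-2\tau\ \le\ \imath(X-U)-\log\frac{\sigma(M)}{q(M)}\ \le\ \tau .$$

This event has $P^*$-probability at most $\kappa(b+3\tau)$. Hence $\mathbb E[\xi\mathbf 1_{\rm good}]\le\kappa(b+3\tau)+2^{-\tau}$, while $\mathbb E[\xi\mathbf 1_{\rm bad}]\le1$. Jensen's inequality on each of the two events gives

$$\mathbb E\log\xi\le(1-e)\log\big(\kappa(b+3\tau)+2^{-\tau}\big)+h(e),$$

and (7) follows. ■

We need two facts about $\Psi(x)=1-2Q(x/2)=2^{-F(x)}$. First, $\Psi$ is concave and increasing with $\Psi(0)=0$. So $F((1+o(1))x)=F(x)+o(1)$, uniformly in $x$.

Second, suppose that $b/\log m\to\infty$. Then $\sqrt m\,\Psi(b/\sqrt{mV})\to\infty$, whereas the Berry–Esseen error for $\imath$ is $O(m^{-1/2})$. Hence

$$\kappa(b\pm O(\log m))=(1+o(1))\,\Psi\big(b/\sqrt{mV}\big). \tag{8}$$

The same estimate holds for the interval of that length centered at $mR(D)$. Both estimates are uniform for $\lambda$ in compact subsets of $(0,\infty)$.

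**Lemma 8** *For a symmetric source with $c/\log m\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$\Gamma(c,\lambda)\le mR^*(\lambda)+F\big(c/\sqrt{mV}\big)+o(1).$$

*Proof:* Since $\Gamma$ is nonincreasing in $c$ and $F(x)\to0$ as $x\to\infty$, we may assume $c\le m$. Write $R=R(D)$ for the $D$ that corresponds to $\lambda$. Let $q$ be the empirical law of $N=\lceil2^{mR+c/2}\rceil$ independent uniform words $u_j$. Let $I$ be the interval of length $c-6\log m$ centered at $mR$, and put $\kappa_0=W^m(\imath\in I)$. By (8), $\kappa_0\ge m^{-1/2}$ for large $m$.

Fix $x$, let $\imath_j=\imath(x-u_j)$, and consider

$$S=\frac1N\sum_j2^{\imath_j}\mathbf 1[\imath_j\in I].$$

Its mean is $\kappa_0$. It is a sum of independent terms in $[0,m^{-3}]$, so its variance is at most $m^{-3}\kappa_0$. Thus $S\ge(1-m^{-1/2})\kappa_0$, except with probability at most $m^{-3/2}$.

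The expected number of $j$ with $\imath_j\in I$ is at most $N2^{-\min I}\le2^{c+1}m^{-3}$. So this number is at most $2^c$, except with probability at most $2m^{-3}$.

If neither exception occurs, (3) shows that the integrand of (4) is at most $mR^*(\lambda)-\log\kappa_0+o(1)$. In every case a single word bounds the integrand by $O(m)$. Average over $X$ and the words, and apply (8). ■

**Theorem 9** *Fix a symmetric source and $D$ as in Sec. II-C. If $m\to\infty$ and $c/\log^2m\to\infty$, then*

$$y(c,D)=mR(D)+F\big(c/\sqrt{mV}\big)+o(1). \tag{9}$$

*Without the closed-loop requirement,*

$$mR(D)+F\big(2c/\sqrt{mV}\big)-o(1)\ \le\ y^{\circ}(c,D)\ \le\ y(c,D).$$

*Proof:* For the lower bounds, fix $\omega$ and apply Lemmas 6 and 7 to each tile with $\tau=\log m$. In the closed-loop case use $U_i$ in place of $M$, with $b=c$. Otherwise use $b=2c$. By (8), each excess is at least $F(b/\sqrt{mV})-o(1)$, with an error that does not depend on the encoder. Sum over tiles using (2), and average over $\omega$.

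For the upper bound, the convex functions $y(c,\cdot)/m$ converge to $R(\cdot)$ near $D$, by Shannon's theorem. Let $-\lambda_m$ be a subgradient at $D$. Since $R$ is differentiable at $D$, we have $\lambda_m\to\lambda$. By the choice of $\lambda_m$,

$$y(c,D)+\lambda_mmD=J(c,\lambda_m).$$

Here $\Lambda=O(\log m)$. So there is $c^-=(1-o(1))c$ such that Theorem 5 applies with $(c^-,c)$ in place of $(c,c')$. Together with Lemma 8 and the continuity of $V$ in $\lambda$, this gives

$$J(c,\lambda_m)\le\Gamma(c^-,\lambda_m)+o(1)\le mR^*(\lambda_m)+F\big(c/\sqrt{mV}\big)+o(1).$$

Finally, $R^*(\lambda_m)\le R(D)+\lambda_mD$. ■

Interaction is essential for (9). Suppose that an encoder works in raster order, so that $U_i$ depends only on $\omega$ and $X_1,\dots,X_i$. For fixed $\omega$, it emits at least $\sum_iI(X_i;U_i|X_1,\dots,X_{i-1})$ bits on average. Given the earlier tiles, the channel from $X_i$ to $U_i$ has span $0$. By (7), the loss is then at least $\frac12\log m-O(\log\log m)$ bits per tile, however large $c$ is.

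## V. Encoding on a Mesh

A central controller becomes expensive when distance is charged, so we replace it by a hierarchy. In this section the pixels are fair bits, the distortion is Hamming, and $0<D<\frac12$ is fixed. Let $p_\nu(\epsilon)$ be the infimum of the power of $\nu$-dimensional mesh encoders with distortion at most $D$ and rate at most $R(D)+\epsilon$. The encoders may have any size and need not be closed-loop.

The next lemma is the usual combination of hashing and binning.

**Lemma 10** *Let $N\ge L\ge1$. Let $(\theta_i,\beta_i)_{i\le N}$ be i.i.d., where $\beta_i$ is Bernoulli$(\theta_i)$ given $\theta_i$. There are an invertible binary matrix $G$ and integers $0\le k_1\le k_2\le N$, with $k_2-k_1\le C_0\sqrt{NL}$ for an absolute constant $C_0\ge1$, such that $v=G\beta$ satisfies:*

1. *$(\theta,v_{\le k_1})$ is within total variation $2^{-L}$ of $\theta$ paired with independent fair bits;*
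2. *$v_{>k_2}$ can be guessed from $(\theta,v_{\le k_2})$ with error probability at most $2^{-L}$.*

*Proof:* The variable $S=-\log P(\beta|\theta)$ is a sum of $N$ i.i.d. nonnegative terms, each exceeding $z$ with probability at most $2^{1-z}$. Let $H=\mathbb ES$. By Bernstein's inequality, there is $z=O(\sqrt{NL})$ such that $|S-H|\le z$ except with probability $2^{-L}/8$. Take

$$k_1=\max\{0,\lfloor H-z-2L-6\rfloor\},\qquad k_2=\min\{N,\lceil H+z+L+3\rceil\}.$$

Choose $G$ uniformly among invertible matrices. The images of two distinct vectors agree in their first $j$ bits with probability at most $2^{-j}$.

If $k_1>0$, the leftover hash lemma [14] bounds the mean distance in part 1 by $2^{-L}/8+\frac12 2^{(k_1-H+z)/2}$. If $k_2<N$, search among the at most $2^{H+z}$ vectors of conditional probability at least $2^{-H-z}$. This bounds the mean error in part 2 by $2^{-L}/8+2^{H+z-k_2}$. The cases $k_1=0$ and $k_2=N$ are trivial. The two bounds sum to less than $2^{-L}$, so some $G$ satisfies both parts. ■

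**Theorem 11** *For fair binary pixels with Hamming distortion $0<D<\frac12$, as $\ell=\log(1/\epsilon)\to\infty$,*

$$\Omega(\ell^{1/2})\le p_2(\epsilon)\le2^{O(\sqrt{\ell\log\ell})},\qquad\Omega(\ell^{1/3})\le p_3(\epsilon)\le O(\ell^2).$$

*Proof:* *Lower bounds.* Consider a set of $m$ pixels. An interval of length $4\alpha m$ misses one of the two tails $\pm(\imath-mR(D))>2\alpha m$. By Cramér's theorem, both tails have exponent $O(\alpha^2)$. So we can fix a small $\alpha>0$ such that $1-\kappa(4\alpha m)\ge2^{-\alpha m/2}$ for all large $m$. Taking $b=\tau=\alpha m$ in (7), we obtain for large $m$

$$\text{span at most }\alpha m\quad\Longrightarrow\quad\mathcal E\ge2^{-\alpha m}. \tag{10}$$

Take an encoder of power $p$. By placing independent copies side by side, we may assume that the mesh is as large as we wish. Cut it into cubes of side $a$, each with $m=a^\nu$ pixels, at a uniformly random offset. Each link is cut with probability $1/a$. So for some offset, the boundary traffic summed over all pieces is at most $2pn/a$.

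There are at least $n/(2m)$ complete cubes. At least $n/(4m)$ of them therefore have boundary traffic at most $8pm/a$. Choose $a=\max\{a_0,\lceil16p/\alpha\rceil\}$, with $a_0$ a constant large enough for (10). By Lemma 6, (10) applies to these cubes for every $\omega$. Every other piece has nonnegative excess, and as in (2) the excesses sum to at most $\epsilon n$ on average. Hence $\epsilon\ge2^{-\alpha m}/(4m)$, which gives $p=\Omega(\ell^{1/\nu})$.

*Upper bounds.* Let $L=\lceil21\ell\rceil$ and $\delta=2^{-L}$. Put $\rho=\lceil2^{\sqrt{\ell\log\ell}}\rceil$ if $\nu=2$, and $\rho=\lceil4C_0^2L\rceil$ if $\nu=3$. Let $N=\rho^\nu$, $T=\lceil8(\ell+1)/\log N\rceil$ and $n=N^T$. For large $\ell$,

$$N\ge L,\qquad C_0\sqrt{L/N}\le N^{-1/8},\qquad n\le2^{9\ell}.$$

A *level-$j$ scheme* is an encoder on a cube of side $\rho^j$ whose leader makes $a_j$ successive calls to a coin oracle. A call submits a multiple $\theta\in[0,1]$ of $\delta$ and returns a fresh Bernoulli$(\theta)$ bit. The sink is shown the outcome but not $\theta$. The *cost* of the scheme is its number of emitted bits, plus $\mathbb E[1-h(\theta)]$ for each call.

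Choose a multiple $D_0$ of $\delta$ in $[D-2\epsilon^2,D-\epsilon^2]$. At level $0$, a pixel submits $D_0$ if its value is $0$ and $1-D_0$ otherwise. The outcome is its reconstruction. The cost is $1-h(D_0)$ and the distortion is $D_0$.

To build level $j+1$, first consider the *ideal* experiment, in which $N$ independent level-$j$ schemes use true oracles. In each of its $a_j$ rounds, the biases $\theta$ and outcomes $\beta$ satisfy the hypothesis of Lemma 10. Take the resulting $G,k_1,k_2$ for that round. In the *actual* scheme, the new leader collects $\theta$ and proceeds as follows.

- It reads $v_{\le k_1}$ from fresh shared randomness.
- For $k_1<i\le k_2$, it obtains $v_i$ from its own oracle. It submits the ideal value of $P(v_i=1\mid\theta,v_{<i})$, rounded to a multiple of $\delta$.
- It guesses $v_{>k_2}$ and emits these bits.
- It returns $\beta=G^{-1}v$ to the $N$ old leaders.

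The sink can compute $\beta$ as well. The schedule is fixed, and $a_{j+1}\le a_jC_0\sqrt{NL}\le a_jN$.

In the ideal experiment, the law of $v$ given the whole past depends only on $\theta$. So the two experiments can be coupled to disagree with probability at most $a_j(N+2)\delta\le3n\delta$. By the chain rule and Fano's inequality, the calls of one ideal round cost

$$N-H(v|\theta)\ \ge\ (N-k_2)+\sum_{k_1<i\le k_2}\big(1-H(v_i|\theta,v_{<i})\big)-h(\delta)-N\delta .$$

The first two terms on the right are the cost of the new leader's actions under the ideal law, before rounding. Rounding changes the cost of each call by at most $h(\delta)$. Passing to the actual law changes the total cost and the total distortion by at most $3n^2\delta$ each.

Each level therefore adds $O(n^2h(\delta))$ to the cost and to the distortion per pixel. All $T$ levels together add at most $\epsilon^2$. At the top level, answer the calls using $\omega$ and emit the outcomes. This adds at most $a_T/n\le N^{-T/8}\le\epsilon/2$ to the rate. The result has distortion at most $D$ and rate at most $R(D)+\epsilon/2+O(\epsilon^2)$.

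A call at level $j<T$ moves $L+2$ bits over at most $\nu\rho^{j+1}$ links. There are $a_j\le(C_0\sqrt{NL})^j$ such calls per $N^j$ pixels. Hence

$$p\le\nu\rho(L+2)\sum_{j<T}\big(C_0\sqrt L\,\rho^{1-\nu/2}\big)^j .$$

For $\nu=2$ we have $T=O(\sqrt{\ell/\log\ell})$, so $p=2^{O(\sqrt{\ell\log\ell})}$. For $\nu=3$ the ratio of the series is at most $\frac12$, so $p=O(\ell^2)$. ■

## VI. Quality-Lifetime Trade-off

Table II evaluates the limiting loss in (9). For small $x$, $F(x)=\log(\sqrt{2\pi}/x)+o(1)$, so each doubling of power saves one bit per tile. For large $x$, the loss falls like a Gaussian tail.

**TABLE II. Limiting loss per tile**

| $x=c/\sqrt{mV}$ | 0.5 | 1 | 2 | 4 | 6 |
|---|---|---|---|---|---|
| $F(x)$, in bits | 2.34 | 1.38 | 0.55 | 0.067 | 0.004 |

Consider a sensor with a closed-loop star encoder and a symmetric source. Let its radio spend $e_0$ joules per emitted bit. Let each budgeted link bit cost $e_0/(\gamma\sqrt{mV})$, for a fixed $\gamma>0$.

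**Corollary 12** *As $m\to\infty$, the least energy per tile and frame at distortion $D$ is*

$$e_0\Big[mR(D)+\min_{x>0}\Big(F(x)+\frac x\gamma\Big)+o(1)\Big].$$

*Proof:* Raising $c$ to at least $\lceil m^{1/4}\rceil$ does not increase $y(c,D)$, and it adds $o(e_0)$ to the link energy. So we may assume that (9) applies, and then minimize over $c$. ■

The lifetime at quality $D$ is inversely proportional to this energy. Without cooperation between tiles, the bounded term above is replaced by about $\frac12\log m$. Since $F$ is convex, the limiting choice of encoder power is a convex problem, as the dual methods of [1] require.

## VII. Conclusion

We have derived a P-R-D function that holds for all encoders under a data-movement budget. For closed-loop star encoders it is given by the truncated partition function (4), up to the overheads in Theorem 5. For symmetric sources it has the closed form (9). The model ignores arithmetic and temporal prediction, and our encoders are not computationally efficient. Three questions remain open: the evaluation of (4) for Gaussian and other nonsymmetric sources, the factor of two without the closed loop, and the exact growth of $p_2(\epsilon)$.
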